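\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\SSS}{\mathbb S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\disp}{disp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\lin}{span}

\newtheorem{thmalpha}{Theorem}
\renewcommand{\thethmalpha}{\Alph{thmalpha}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{rmkalpha}{Remark}
\renewcommand{\thermkalpha}{\Alph{rmkalpha}}

\begin{document}

\title{\bf Deterministic point sets of small spherical dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small
Prochno and Rudolf showed by random sampling that $\mathcal O(\frac d\eps\log\frac1\eps)$ points on the sphere $\SSS^d$ suffice to meet every intersection of two caps of measure at least $\eps$. We study how far this result can be made constructive. We give a deterministic algorithm, running in time polynomial in $d/\eps$, that finds such a set with $(d/\eps)^{1+o(1)}$ points. The exponent $1$ is optimal, no relation between $d$ and $\eps$ is needed, and two may be replaced by any fixed number of caps. We also prove that, for fixed $\eps<1/4$, finding such a set with $\mathcal O(d)$ points in deterministic polynomial time is equivalent to the problem of constructing Kashin subspaces explicitly.
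\end{abstract}

\section{Introduction and main results}

This paper is about constructing, without randomness, finite subsets of the Euclidean unit sphere $\SSS^d\subseteq\R^{d+1}$ that leave no large spherical slice empty. The measure of the largest empty slice is called the spherical dispersion. It goes back to Rote and Tichy \cite{RT}, whose slices are intersections of two hemispheres. Prochno and Rudolf \cite{PR} allowed two arbitrary caps and investigated how the required number of points depends on the accuracy and the dimension together. Their work was continued by Litvak, Sonnleitner and Szczepanski \cite{LSS}.

Let $\pi_d$ be the uniform probability measure on $\SSS^d$. For $u\in\SSS^d$ and $t\in[-1,1]$, let $C(u,t):=\{x\in\SSS^d:\langle u,x\rangle>t\}$ be the corresponding cap. For a finite set $\mathcal P\subseteq\SSS^d$ we put
\[
\disp_k(\mathcal P;d):=\sup\big\{\pi_d(S)\,:\,S\text{ is an intersection of $k$ caps},\ S\cap\mathcal P=\emptyset\big\}.
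\]
The spherical dispersion of \cite{PR} is $\disp:=\disp_2$, and $N(\eps,d)$ denotes the least size of a set with $\disp(\mathcal P;d)<\eps$. It is shown in \cite{PR} that, for $\eps\in(0,1/4)$ and an absolute constant $C$,
\begin{equation}\label{eq:PR}
\frac1\eps+d-2\;\le\; N(\eps,d)\;\le\; C\,\frac d\eps\log\frac1\eps .
\end{equation}
In particular, $N(\eps,d)$ is linear in $d$ when $\eps$ is fixed.

The upper bounds for slices in \cite{LSS,PR} come from independent random points, and the general derandomization of such arguments \cite{BCM} takes time exponential in $d$. Efficient constructions are known for a \emph{single} cap. Rabani and Shpilka \cite{RS} obtained size polynomial in $d/\eps$ when $\eps$ is not too small, and Karnin, Rabani and Shpilka \cite{KRS} obtained size $d^{1+o(1)}$ for fixed $\eps$. The pseudorandom generators of \cite{KM} for caps, and of \cite{CDS,GOWZ} for intersections of half-spaces under Gaussian or product measures, even approximate the measure of the test sets, but their size is superpolynomial in $1/\eps$. We ask how much of \eqref{eq:PR} survives when the points have to be found deterministically in polynomial time.

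The linear dependence on $d$ turns out to be a classical problem in disguise. The \emph{distortion} of a subspace $X\subseteq\R^N$ is
\[
\Delta(X):=\max_{y\in X\setminus\{0\}}\frac{\sqrt N\,\|y\|_2}{\|y\|_1}.
\]
Kashin \cite{Kas} proved that there are subspaces of dimension proportional to $N$ and bounded distortion. To our knowledge it is still open whether they can be computed deterministically in polynomial time; see \cite{GLR,Ind} for partial results. In what follows, an algorithm computes a point set by listing nonzero integer vectors whose normalizations are its points, and it computes a subspace by listing a rational basis.

\begin{thmalpha}[Linear size]\label{thm:A}
Fix $\eps\in(0,1/4)$. The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] Some deterministic algorithm computes, for every $d\ge2$ and in time polynomial in $d$, a set $\mathcal P\subseteq\SSS^d$ of $\mathcal O(d)$ points with $\disp(\mathcal P;d)\le\eps$.
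\item[\rm(b)] Some deterministic algorithm computes, for every $D\ge1$ and in time polynomial in $D$, a $D$-dimensional subspace $X\subseteq\R^N$ with $N=\mathcal O(D)$ and $\Delta(X)=\mathcal O(1)$.
\end{itemize}
Moreover, {\rm(b)} implies the analogue of {\rm(a)} for $\disp_k$, for every fixed $k\ge2$ and every fixed $\eps>0$.
\end{thmalpha}

\begin{rmkalpha}
The obstacle is created by the second cap. For $\disp_1$ and large $d$, split the coordinates into blocks of size between $m$ and $2m$, where $m>4/\eps$ is fixed, and take a $1$-dense subset of the unit sphere of each block. Every $u\in\SSS^d$ has inner product at least $\frac12\sqrt{m/(d+1)}$ with one of these $\mathcal O_\eps(d)$ points. By Chebyshev's inequality they meet every cap of measure at least $\eps$.
\end{rmkalpha}

Our second result is unconditional. It recovers \eqref{eq:PR} up to a subpolynomial factor, in both parameters at once.

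\begin{thmalpha}[Almost linear size]\label{thm:B}
Fix $k\ge2$. There are a constant $C_k$ and a deterministic algorithm which, given $d\ge2$ and $\eps\in(0,1/4]$, computes in time $(d/\eps)^{C_k}$ a set $\mathcal P\subseteq\SSS^d$ with $\disp_k(\mathcal P;d)\le\eps$ and
\[
\#\mathcal P\;\le\;\frac d\eps\,\exp\Big(C_k(\log\log d)^2+C_k\sqrt{\log(1/\eps)}\,\log\log(1/\eps)\Big).
\]
In particular, $\#\mathcal P\le(d/\eps)^{1+o(1)}$ as $d/\eps\to\infty$.
\end{thmalpha}

\begin{rmkalpha}
The factor $d/\eps$ cannot be reduced, by a cell count that is familiar from one-bit quantization (compare \cite{JLBB}). Suppose that $n$ points have dispersion at most $\eps\le1/4$, so that $n\ge d$. Their orthogonal hyperplanes cut $\SSS^d$ into at most $2(en/d)^d$ open cells. Two vectors $u,v$ at angle $\theta$ in one cell give the empty slice $C(u,0)\cap C(-v,0)$ of measure $\theta/(2\pi)$. So each cell lies in a cap of angular radius $2\pi\eps$ and has measure at most $\frac12(2\pi\eps)^d$. This forces $n\ge d/(2\pi e\eps)$. Theorem~\ref{thm:B} does not improve the existence bound \eqref{eq:PR}, and we do not decide whether the logarithm there is necessary.
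\end{rmkalpha}

Let us describe the construction. A slice can be small because it lies far out in the tail of the measure, or because it is thin. If the tail has probability $p$ and the thickness is $\delta$, then roughly $p\delta=\eps$, and we can afford only about $1/p$ for the first effect and $1/\delta$ for the second. We first find about $1/p$ integer vectors, one of which points close to the slice. Through each of them we pass a few great $k$-spheres, and we show that the slice fills roughly a $\delta$-fraction of one of these. There the dimension is bounded and a greedy choice is efficient. Slices of tiny diameter are first enlarged by a M\"obius transformation.

Two ingredients are adapted from earlier work. The integer vectors form a product of greedy solutions on blocks of coordinates, as do the covering codes in \cite{Dan}; hitting a rare event in stages also underlies \cite{HZ}. The initial reduction of the dimension follows the strategy of \cite{KRS}. We implement it with a theorem of Fawzi, Hayden and Sen \cite{FHS}, which builds on \cite{Ind}, and with the sketch of \cite{CCF}.

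All proofs are in Section~\ref{sec:proofs}, where we treat Theorem~\ref{thm:B} first and Theorem~\ref{thm:A} afterwards.

\section{Proofs of the main results}\label{sec:proofs}

Throughout, $k\ge2$ is fixed. Unless stated otherwise, the positive constants $c,C$ and the degrees of all polynomials depend only on $k$. We write $|\cdot|$ for the Euclidean norm and $B(z,r)$ for a closed ball. For a Euclidean space $V$, let $\SSS(V)$ be its unit sphere and $\pi_V$, or just $\pi$, the uniform probability measure on it. A \emph{test set} is a set
\[
S=\{x\in\SSS(V):\langle u_i,x\rangle>t_i\text{ for }i=1,\dots,k\},\qquad u_i\in\SSS(V),\ t_i\in\R .
\]
Its intersection with a subspace is a test set of that subspace. An \emph{$\eps$-net} is a set that meets every test set of measure at least $\eps$. It satisfies $\disp_k\le\eps$.

Let $V=\R^m$ with $m\ge k+2$. Every test set has a representation
\begin{equation}\label{eq:rep}
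S=\{x\in\SSS^{m-1}:Ax\in W\},
\end{equation}
where $A$ is a $k\times m$ matrix with orthonormal rows and $W\subseteq\R^k$ is open and convex. Under $\pi$, the vector $Ax$ has the density
\begin{equation}\label{eq:density}
f_m(z)=\kappa_m(1-|z|^2)^{(m-k-2)/2}\quad(|z|<1),\qquad c\,m^{k/2}\le\kappa_m\le C\,m^{k/2}.
\end{equation}

Let $S^\eta$ be the test set obtained from $S$ by increasing every $t_i$ by $\eta>0$. A coordinate on $\SSS^{m-1}$ has density at most $\sqrt{m/(2\pi)}$ if $m\ge3$, and the arcsine law if $m=2$. Hence, for all $m\ge2$,
\begin{equation}\label{eq:shrink}
\pi(S^\eta)\ge\pi(S)-C\sqrt{m\eta}.
\end{equation}
So an $\eps/2$-net remains an $\eps$-net when each point is moved by at most $c\eps^2/m$. We may therefore describe our points with real coordinates. They arise from integer data by arithmetic operations and square roots, and can be evaluated to this accuracy in polynomial time. Small real parameters such as $\eps$ are tacitly rounded down to powers of two.

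\subsection{Point sets of almost linear size}

\subsubsection{Two greedy constructions}

Suppose that each of $M$ given subsets of a finite set $\Omega$ contains at least a fraction $p$ of $\Omega$. The greedy algorithm repeatedly picks a point lying in as many unmet subsets as possible. Each step meets at least a fraction $p$ of them, so all are met after at most $1+p^{-1}\log M$ steps.

\begin{lemma}\label{lem:bounded}
Fix $m\ge2$. For $\delta\in(0,1]$, a $\delta$-net on $\SSS^{m-1}$ with at most $C\delta^{-1}\log(2/\delta)$ points can be computed in time polynomial in $1/\delta$. Here $C$ and the polynomial may also depend on $m$.
\end{lemma}

\begin{proof}
Let $\eta=c\delta^2$, $Q=\lceil4\sqrt m/\eta\rceil$ and $\Omega=\{y\in\Z^m:0<|y|\le Q\}$. Consider a test set with $\pi(S)\ge\delta$. We may assume $t_i\in[-1,1]$, and \eqref{eq:shrink} gives $\pi(S^{6\eta})\ge\delta/2$. Round each $u_i$ and each $t_i+3\eta$ to a fixed rational grid, with errors at most $\eta$. The rounded inequalities define a set $S'$ with $S^{5\eta}\subseteq S'\subseteq S$, and there are at most $(C/\eta)^{k(m+1)}$ possible sets $S'$.

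If $Q/4\le|w|\le Q/2$ and $w/|w|\in S^{6\eta}$, then a nearest integer vector $y$ lies in $\Omega$ and satisfies $\big|y/|y|-w/|w|\big|\le4\sqrt m/Q\le\eta$. Thus $y/|y|\in S'$. These $w$ fill a volume of at least $c\delta Q^m$, so a fraction at least $c'\delta$ of $\Omega$ has its direction in $S'$. Apply the greedy algorithm to all grid sets $S'$ with this property, and normalize the chosen vectors.
\end{proof}

The next lemma is used in growing dimension, where a search through all test sets is too slow. For integers $Q\ge m\ge2$, let $\Omega=\Z^m\cap B(0,Q)$. A \emph{fibre} is a nonempty level set of a map
\[
\Omega\ni y\mapsto(Gy,|y|^2),
\]
where $G$ is a $k\times m$ integer matrix with entries in $[-Q,Q]$. Each such map takes at most $R:=(2Q^3+1)^{k+1}$ values.

\begin{lemma}\label{lem:fibres}
Let $b\in\{1,\dots,m\}$ and $p\in(0,1]$. In time polynomial in $Q^{b+m/b}/p$ one can compute a set $Y\subseteq\Omega$ with $\#Y\le Q^{Cb}/p$ that meets every fibre with at least $p\,\#\Omega$ elements.
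\end{lemma}

\begin{proof}
Split the coordinates into $b$ blocks of sizes $m_i\le\lceil m/b\rceil$. For $0\le s\le Q^2$, let $\Sigma_i(s)=\{y\in\Z^{m_i}:|y|^2=s\}$. The $k\times m_i$ integer matrices with entries in $[-Q,Q]$ have altogether at most $(2Q+1)^{(k+1)m_i}$ nonempty level sets on $\Sigma_i(s)$. For each integer $0\le j\le\lceil m\log_2(2Q+1)\rceil$, the greedy algorithm gives a set $Y_i(s,j)\subseteq\Sigma_i(s)$ of size at most $2^jQ^C$ that meets all those level sets having at least $2^{-j}\#\Sigma_i(s)$ elements. This takes time $Q^{Cm/b}$. Let $Y$ be the union of the products
\[
Y_1(s_1,j_1)\times\dots\times Y_b(s_b,j_b)\qquad\text{with}\quad\sum_i s_i\le Q^2\quad\text{and}\quad\prod_i2^{j_i}\le\frac{(2R)^b}{p}.
\]
There are at most $Q^{Cb}$ such products, each of size at most $Q^{Cb}/p$.

Let $F$ be a fibre of $G=(G_1,\dots,G_b)$ with $\#F\ge p\,\#\Omega$. Sorting its elements by the values $(G_iy_i,|y_i|^2)$ of their blocks partitions $F$ into at most $R^b$ products $F_1\times\dots\times F_b$, where $F_i$ is a level set of $G_i$ on some $\Sigma_i(s_i)$ and $\sum_is_i\le Q^2$. Since $\prod_i\Sigma_i(s_i)\subseteq\Omega$, the largest product satisfies
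\[
\prod_i\frac{\#F_i}{\#\Sigma_i(s_i)}\ge\frac{p}{R^b}.
\]
Let $j_i$ be the least integer with $\#F_i\ge2^{-j_i}\#\Sigma_i(s_i)$. Then $\prod_i2^{j_i}\le(2R)^b/p$, and $Y_i(s_i,j_i)$ meets $F_i$ for every $i$. Hence $Y$ meets $F$.
\end{proof}

\subsubsection{Nets in moderate dimension}

We first show how a point that is merely close to a test set leads to a great $k$-sphere on which the test set is not too small.

\begin{lemma}\label{lem:sphere}
Let $A$ be a $k\times m$ matrix with orthonormal rows, and let $x\in\SSS^{m-1}$ satisfy $1-|Ax|^2\ge\rho>0$. There is a set $J$ of $k$ coordinates such that $U=\lin\{x,e_j:j\in J\}$ has dimension $k+1$ and
\[
\pi_U\{x'\in\SSS(U):Ax'\in W_0\}\ge c_0\vol(W_0)
\]
for every Borel set $W_0\subseteq B(Ax,\rho m^{-k}/4)$. Here $c_0\in(0,1]$ depends only on $k$.
\end{lemma}

\begin{proof}
Put $z=Ax$ and $\sigma^2=\rho m^{-k}$, and let $\Pi$ be the orthogonal projection onto $x^\perp$. The matrix $(A\Pi)(A\Pi)^{T}=I-zz^{T}$ has determinant at least $\rho$. By the Cauchy--Binet formula, some $k$ columns of $A\Pi$, indexed by $J$, have a determinant of modulus at least $\sigma$. They form a matrix of norm at most $1$, so its least singular value is at least $\sigma$. Consequently $\dim U=k+1$, and every $v\in\R^k$ equals $Aw$ for some $w\in U\cap x^\perp$ with $|w|\le|v|/\sigma$.

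Let $s=\sigma^2/4$ and $z'\in B(z,s)$. The vector $v=z'-(1-s)z$ has length at most $2s$, so the corresponding $w$ has $|w|^2\le s$. Then $x'=(1-s)x+w$ satisfies $Ax'=z'$ and $|x'|^2\le(1-s)^2+s\le1$. By adding a vector from the line $U\cap\ker A$ we can make $x'$ a unit vector. Thus $A$ maps $\{x'\in\SSS(U):Ax'\in W_0\}$ onto $W_0$. The claim follows because $A$ does not increase $k$-dimensional Hausdorff measure.
\end{proof}

Call a test set \emph{$(\rho,\eps)$-deep} if it has a representation \eqref{eq:rep} with $\pi\{x\in S:1-|Ax|^2\ge\rho\}\ge\eps$.

\begin{proposition}\label{prop:deep}
Let $m\ge k+2$, $b\in\{1,\dots,m\}$ and $\rho,\eps\in(0,1]$. In time polynomial in $(m/\rho)^{b+m/b}/\eps$ one can compute at most
\[
(m/\rho)^{Cb}\,\eps^{-1}\log^2(2/\eps)
\]
points on $\SSS^{m-1}$ that meet every $(\rho,\eps)$-deep test set.
\end{proposition}

\begin{proof}
Let $\tau=\rho m^{-k}/100$ and $Q=\lceil10m^2/\tau\rceil\le(m/\rho)^C$, and let $C_1$ be a large constant. For each power of two $\delta\in[Q^{-C_1}\eps,1]$, let $Y_\delta$ be the set from Lemma~\ref{lem:fibres} with $p=Q^{-C_1}\eps/\delta$. For each $y\in Y_\delta$ and each set $J$ of $k$ coordinates such that $U=\lin\{y,e_j:j\in J\}$ has dimension $k+1$, place on $\SSS(U)$ an isometric copy of the $\delta$-net of $\SSS^k$ from Lemma~\ref{lem:bounded}. Each $\delta$ contributes at most
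\[
Q^{Cb}\,\frac\delta\eps\cdot m^k\cdot\frac C\delta\log\frac2\delta
\]
points. Summing over $\delta$ gives the bound on the size, and the running time follows from the two lemmas.

Now let $S$ be $(\rho,\eps)$-deep. Partition $[-1,1]^k$ into at most $C\tau^{-k}$ cubes of diameter at most $\tau$. One of them meets $W\cap\{z:1-|z|^2\ge\rho\}$ in a set $W_0$ with $\int_{W_0}f_m\ge c\tau^k\eps$. Fix $z_0\in W_0$, and let $\delta$ be the power of two with $\delta\le c_0\vol(W_0)<2\delta$. On $B(z_0,\tau)\supseteq W_0$ we have $\big||z|^2-|z_0|^2\big|\le3\tau\le\rho/(20m)$, so there $f_m$ is within a factor $2$ of $f_m(z_0)$. It follows that $f_m(z_0)\ge c\tau^k\eps/\delta$ and that
\[
T:=\{x\in\SSS^{m-1}:|Ax-z_0|\le\tau\}\qquad\text{has}\qquad\pi(T)\ge c\,\tau^{2k}\eps/\delta .
\]

We transfer this estimate to $\Omega=\Z^m\cap B(0,Q)$. The vectors $w$ with $w/|w|\in T$ and $Q/2\le|w|\le Q-\sqrt m$ fill a volume of at least
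\[
\tfrac12\,\pi(T)\vol B(0,Q+\sqrt m)\ge\tfrac12\,\pi(T)\,\#\Omega,
\]
because $Q\ge10m^2$. Rounding such a $w$ to a nearest integer vector changes its direction by at most $2\sqrt m/Q\le\tau$. Therefore
\[
\Omega_0:=\big\{y\in\Omega\setminus\{0\}:\big|Ay/|y|-z_0\big|\le2\tau\big\}
\]
has at least $\frac12\pi(T)\#\Omega$ elements. Round the entries of $QA$ to obtain an integer matrix $G$ with $\|G/Q-A\|\le\tau$. Some fibre $F$ of $G$ meets $\Omega_0$ and satisfies
\[
\frac{\#F}{\#\Omega}\ge\frac{\pi(T)}{2R}\ge Q^{-C_1}\frac\eps\delta ,
\]
provided that $C_1$ is large enough. In particular $\delta$ is one of the values used in the construction, and there is a vector $y\in Y_\delta\cap F$.

Choose $y'\in F\cap\Omega_0$. Since $|y|=|y'|$ and $Gy=Gy'$, the point $x=y/|y|$ satisfies $|Ax-z_0|\le4\tau$. Hence $1-|Ax|^2\ge\rho-8\tau\ge\rho/2$ and $W_0\subseteq B(Ax,5\tau)$, where $5\tau\le(\rho/2)m^{-k}/4$. By Lemma~\ref{lem:sphere}, one of the spaces $U$ attached to $y$ has $\pi_U(S\cap U)\ge c_0\vol(W_0)\ge\delta$. The $\delta$-net on $\SSS(U)$ meets $S$.
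\end{proof}

Next we remove the depth condition. Until the end of the proof of Theorem~\ref{thm:B} we write $L=\log(1/\eps)$ and assume that $L$ exceeds a sufficiently large constant. This only affects the constant $C_k$.

\begin{proposition}\label{prop:moderate}
If $2\le m\le4L^{3/2}/\log L$, then an $\eps$-net on $\SSS^{m-1}$ with at most $\eps^{-1}\exp(C\sqrt L\log L)$ points can be computed in time polynomial in $1/\eps$.
\end{proposition}

\begin{proof}
For $m\le2k+4$ this is Lemma~\ref{lem:bounded}. Let $m>2k+4$.

\medskip\noindent\textbf{1st case: $m\ge\sqrt L$.}
By \eqref{eq:density}, for every $A$ and every $\rho\in(0,1]$,
\[
\pi\{x:1-|Ax|^2<\rho\}\le Cm^{k/2}\rho^{m/4}.
\]
This is at most $\eps/2$ for $\rho=c\eps^{4/m}$. So every test set of measure at least $\eps$ is $(\rho,\eps/2)$-deep. We apply Proposition~\ref{prop:deep} with $b=\lceil m(\log L)/L\rceil$. Since $\log(m/\rho)\le C(\log L+L/m)$, we have
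\[
\frac mb\log\frac m\rho\le CL\qquad\text{and}\qquad
b\log\frac m\rho\le C\Big(\log L+\frac Lm+\frac{m\log^2L}{L}\Big)\le C\sqrt L\log L .
\]
These inequalities give the running time and the size.

\medskip\noindent\textbf{2nd case: $m<\sqrt L$.}
Put $\rho=1/1600$. We claim that every test set $S'$ of diameter at least $1/8$ is $(\rho,80^{-m}\pi(S'))$-deep. Represent it as in \eqref{eq:rep} and choose $x,x'\in S'$ with $|x-x'|\ge1/10$. Then $z_0=A(x+x')/2$ lies in $W$, and $|z_0|\le1-1/800$. By convexity, $W'=\frac12\big(z_0+(W\cap B(0,1))\big)$ is contained in $W$. On $W'$ we have $1-|z|^2\ge\rho$, and hence $f_m\ge40^{-m}\kappa_m$. Since $f_m\le\kappa_m$ everywhere, $\int_{W'}f_m\ge2^{-k}40^{-m}\pi(S')$. This proves the claim.

For $a\in\SSS^{m-1}$, the inverse stereographic projection $\varphi_a:a^\perp\to\SSS^{m-1}$ satisfies
\[
\varphi_a(y)=\frac{(1-|y|^2)a+2y}{1+|y|^2},\qquad
|\varphi_a(y)-\varphi_a(y')|=\frac{2|y-y'|}{\sqrt{(1+|y|^2)(1+|y'|^2)}}.
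\]
For $\lambda\in(0,1]$, let $M_{a,\lambda}$ be the M\"obius transformation that fixes $-a$ and sends $\varphi_a(y)$ to $\varphi_a(\lambda y)$. Like its inverse, it maps caps to caps and hence test sets to test sets. On the closed hemisphere $H$ centred at $a$ it is $2\lambda$-Lipschitz, and $M_{a,\lambda}(H)\supseteq\SSS^{m-1}\cap B(a,\lambda)$.

Let $\lambda\le1$ run through the powers of two with $\eps_\lambda:=160^{-m}\lambda^{1-m}\eps\le1$. There are at most $CL$ of them, and $\eps_\lambda\ge\eps^2$. Let $\mathcal P_\lambda$ be the set from Proposition~\ref{prop:deep} with parameters $b=1$, $\rho$ and $\eps_\lambda$. Let $\mathcal N_\lambda$ be a $\lambda/2$-dense subset of $\SSS^{m-1}$ of size at most $(Cm)^m\lambda^{1-m}$, obtained by normalizing a grid on the boundary of $[-1,1]^m$. We take
\[
\mathcal P=\bigcup_\lambda\bigcup_{a\in\mathcal N_\lambda}M_{a,\lambda}(\mathcal P_\lambda).
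\]
The powers of $\lambda$ cancel, so $\#\mathcal P\le m^{Cm}L^3/\eps\le\eps^{-1}\exp(C\sqrt L\log L)$. The running time is polynomial in $m^m/\eps$, and hence in $1/\eps$.

Let $S$ be a test set with $\pi(S)\ge\eps$ and diameter $r$. If $r>1/2$, take $\lambda=1$ and any $a\in\mathcal N_1$, so that $M_{a,\lambda}$ is the identity. Otherwise take the power of two $\lambda\in[2r,4r)$ and a point $a$ within distance $\lambda/2$ of a point of $S$. Then $S\subseteq B(a,\lambda)$, so $M_{a,\lambda}^{-1}(S)\subseteq H$. In both cases $S'=M_{a,\lambda}^{-1}(S)$ has diameter at least $1/8$ and measure at least $(2\lambda)^{1-m}\eps$. By the claim it is $(\rho,\eps_\lambda)$-deep. In particular $\eps_\lambda\le1$, so $\lambda$ occurs in the construction and $a$ can be taken from $\mathcal N_\lambda$. Now $\mathcal P_\lambda$ meets $S'$, and so $\mathcal P$ meets $S$.
\end{proof}

\subsubsection{Reducing the dimension -- Proof of Theorem~\ref{thm:B}}

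We use the following form of the explicit metric uncertainty relation of Fawzi, Hayden and Sen; see \cite[Section~2.4]{FHS} or \cite[Theorem~3.4.7]{Faw}.

\begin{lemma}\label{lem:FHS}
There are absolute constants $c,C$ such that the following holds for all integers $\nu\ge2$ and all $\eta\in(2^{-c\nu},1)$. There are an integer $0\le a\le\nu$ and unitary matrices $U_1,\dots,U_t$ on $\mathbb C^{2^\nu}$, each computable in time polynomial in $2^\nu$, such that $\max\{t,2^{\nu-a}\}\le(\nu/\eta)^{C\log\nu}$ and
\[
\frac1t\sum_{j=1}^t\sum_{\alpha=1}^{2^a}\Big||P_\alpha U_j\psi|^2-2^{-a}|\psi|^2\Big|\le2\eta\,|\psi|^2\qquad\text{for all }\psi\in\mathbb C^{2^\nu}.
\]
Here $P_\alpha$ is the projection onto the $\alpha$-th block of $2^{\nu-a}$ consecutive coordinates.
\end{lemma}

Let $P_V$ denote the orthogonal projection onto $V$. We say that a list of $m$-dimensional subspaces of $\R^D$, each given with an orthonormal basis, has \emph{error} $\eta$ if a uniformly chosen member $V$ satisfies
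\[
\E\,\Big|\frac Dm|P_Vu|^2-|u|^2\Big|\le\eta|u|^2\qquad\text{for all }u\in\R^D.
\]
Lists can be composed by placing a copy of the second inside each member of the first. By the triangle inequality, errors $\eta$ and $\eta'$ then combine to $\eta+\eta'(1+\eta)$.

\begin{lemma}\label{lem:list}
Let $h\ge2$ and $D>2h$ be integers. There are $m\in[h,2h]$ and a list of $m$-dimensional subspaces of $\R^D$ with error $C/\sqrt h$ and length at most
\[
D\exp\big(C(\log\log D)^2+C(\log h)^2\big).
\]
It can be computed in time polynomial in this bound.
\end{lemma}

\begin{proof}
Note first that $r\le M/h$ coordinates can be discarded from $\R^M$ cheaply. Choose $h$ disjoint groups of $r$ coordinates and list the $h$ subspaces on which one group vanishes. A group carries on average at most $1/h$ of $|u|^2$, so the error is at most $(r+M/h)/(M-r)\le4/h$.

\emph{First reduction.} Let $C_2$ be a large constant. If $D\le h^{C_2}$, we skip this step and put $M=D$. Otherwise choose $\nu$ with $D/(2h)<2^{\nu+1}\le D/h$, and let $q=\lfloor D/2^{\nu+1}\rfloor\in[h,2h]$. After discarding fewer than $D/h$ coordinates we identify the space with $(\mathbb C^{2^\nu})^q$. Lemma~\ref{lem:FHS} applies with $\eta=1/h$. List the $t2^a\le tD$ subspaces
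\[
V_{j,\alpha}=\{(\psi_1,\dots,\psi_q):P_\alpha U_j\psi_i=U_j\psi_i\text{ for all }i\}.
\]
They have real dimension $M=q2^{\nu+1-a}$. Summing the inequality of Lemma~\ref{lem:FHS} over the $q$ components shows that this list has error $2/h$. Whether or not the step was skipped, we have $M\ge h$, and $M$, like $t$, is at most $\exp(C(\log\log D)^2+C(\log h)^2)$.

\emph{Second reduction.} Let $s=\lfloor M/h\rfloor$ and $m=\lfloor M/s\rfloor\in[h,2h]$. Discard $M-sm<M/h$ coordinates and label the others by $(i,j)\in\{1,\dots,s\}\times\Z_m$. Take a prime $\ell\in[M,2M]$ and a uniform $\alpha\in\Z_\ell$, and put $(i,j)$ into the bucket $j+(\alpha i\bmod\ell)\in\Z_m$. Every bucket receives exactly $s$ coordinates. Two distinct coordinates share a bucket only if $i\ne i'$ and the integer $(\alpha i\bmod\ell)-(\alpha i'\bmod\ell)$ takes one of at most $2\ell/m+1$ values. Each value determines $\alpha$, so this has probability at most $3/m$.

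Independently, attach $4$-wise independent uniform signs $\xi_\omega$ to the coordinates $\omega$, using a sample space of size $\mathcal O(M^4)$. Let $V$ be spanned by the $m$ orthonormal vectors $s^{-1/2}\sum_{\omega\in\text{bucket}}\xi_\omega e_\omega$. Then
\[
s|P_Vu|^2-|u|^2=\sum_{\omega\ne\omega'\text{ in the same bucket}}\xi_\omega\xi_{\omega'}u_\omega u_{\omega'}
\]
has second moment at most $6|u|^4/m$. So the $\mathcal O(M^5)$ outcomes form a list with error $\sqrt{6/h}$. Composing the at most four lists proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Let $D=d+1$ and $h=\lceil L^{3/2}/\log L\rceil$, so that $h\ge32L$. If $D\le2h$, we use Proposition~\ref{prop:moderate}. Otherwise take the list from Lemma~\ref{lem:list}. We claim that every test set $S$ with $\pi_d(S)\ge\eps$ satisfies
\begin{equation}\label{eq:section}
\pi_V(S\cap V)\ge\eps':=\eps\exp(-C\sqrt L\log L)
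\end{equation}
for some member $V$. Given this, we place on each $\SSS(V)$ a copy of the $\eps'$-net from Proposition~\ref{prop:moderate}, which applies because $m\le2h$. The union is an $\eps$-net. It has the required size because $(\log h)^2\le C\sqrt L\log L$, and it is computed in time polynomial in $d/\eps$.

To prove \eqref{eq:section}, represent $S$ as in \eqref{eq:rep} and put $\Sigma=\frac DmAP_VA^{T}$. By polarization, each entry of $\Sigma-I$ has mean absolute value at most $C/\sqrt h$. So we can fix $V$ with $\|\Sigma-I\|\le\eta:=C/\sqrt h\le1/2$. Let $g$ and $g_V$ be the densities of $\sqrt D\,Ax$ under $\pi_d$ and $\pi_V$, respectively. By \eqref{eq:density},
\[
g(z)\le C\exp\Big(-\frac{D-k-2}{2D}\,|z|^2\Big).
\]
Hence the region $|z|^2>8L$ has $g$-mass at most $Ce^{-3L/2}\le\eps/2$, and $g(z)\le Ce^{-|z|^2/2}$ for $|z|^2\le8L$.

The matrix $\Sigma^{-1/2}\sqrt{D/m}\,AP_V$ has orthonormal rows lying in $V$, so \eqref{eq:density} also determines $g_V$. For $|z|^2\le8L$, the number $w=\langle\Sigma^{-1}z,z\rangle$ satisfies $w\le(1+2\eta)|z|^2\le m/2$. Therefore
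\[
g_V(z)\ge c\Big(1-\frac wm\Big)^{m/2}\ge c\exp\Big(-\frac w2-\frac{w^2}{2m}\Big)
\ge c\,g(z)\exp\Big(-8\eta L-\frac{128L^2}{m}\Big).
\]
Both $\eta L$ and $L^2/m$ are at most $C\sqrt L\log L$. Integrating over $\{z\in\sqrt D\,W:|z|^2\le8L\}$, which has $g$-mass at least $\eps/2$, gives \eqref{eq:section}.
\end{proof}

\subsection{Point sets of linear size and Kashin subspaces}

\subsubsection{From point sets to subspaces}

The idea is that a cap containing few points can be cut in half by a hyperplane through all of them.

\begin{proposition}\label{prop:tosubspace}
Let $d=2D\ge2$ and $\eps\in(0,1/4)$, and let $x_1,\dots,x_n\in\SSS^d$ have dispersion at most $\eps$. Let $T$ be the matrix with rows $x_i$, and let $E$ be spanned by orthonormal eigenvectors of $T^{T}T$ for its $D$ smallest eigenvalues. Then $TE\subseteq\R^n$ has dimension $D$ and
\[
\Delta(TE)\le\frac{4}{1-4\eps}\cdot\frac nD .
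\]
\end{proposition}

\begin{proof}
Let $\beta=(\frac14-\eps)/\sqrt{d+1}$. For orthogonal $u,v\in\SSS^d$, symmetry and the density bound before \eqref{eq:shrink} give
\[
\pi_d\big(C(u,\beta)\cap C(v,0)\big)=\frac12\,\pi_d\big(C(u,\beta)\big)\ge\frac14-\frac\beta2\sqrt{\frac{d+1}{2\pi}}>\eps .
\]
If $C(u,\beta)$ contained at most $d-1$ of the points, we could choose $v$ orthogonal to them and to $u$, and this slice would be empty. So every cap $C(u,\beta)$ contains at least $d$ points, and
\begin{equation}\label{eq:l1}
\|Tu\|_1\ge d\beta\ge(\tfrac14-\eps)\sqrt D\qquad\text{for all }u\in\SSS^d.
\end{equation}
In particular $T$ is injective. The $2D+1$ eigenvalues of $T^{T}T$ add up to $n$, so $\|Tu\|_2\le\sqrt{n/D}$ for unit vectors $u\in E$. Together with \eqref{eq:l1} this proves the claim.
\end{proof}

\subsubsection{From subspaces to point sets -- Proof of Theorem~\ref{thm:A}}

We need expanders of every large size. By \cite{Alon}, for all sufficiently large $N$ one can compute in polynomial time a $20$-regular graph on $N$ vertices whose nontrivial eigenvalues have modulus at most $10$. For the stationary random walk $v_1,v_2,\dots$ on this graph and real functions $\phi,\phi'$ on its vertices with mean square at most $1$, it follows that
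\begin{equation}\label{eq:cov}
\big|\operatorname{Cov}\big(\phi(v_j),\phi'(v_{j'})\big)\big|\le2^{-|j-j'|}.
\end{equation}

\begin{proposition}\label{prop:topoints}
Fix $K\ge1$ and $\eps\in(0,1)$. From a subspace $X\subseteq\R^N$ of dimension $D\ge2$ with $N\le KD$ and $\Delta(X)\le K$, one can compute in deterministic polynomial time an $\eps$-net on $\SSS^{D-1}$ with at most $C(k,K,\eps)\,D$ points.
\end{proposition}

\begin{proof}
We choose a large integer $\ell$ and then a small $\xi>0$, both depending only on $k,K,\eps$. By Lemma~\ref{lem:bounded} we may assume that $D$ is large, in particular that $D\ge20\ell^2$. Let $a_i\in\R^D$, $i\in\Z_N$, be the rows of a matrix whose columns are an orthonormal basis of $X$. Then $|a_i|\le1$, and for every unit vector $u$,
\begin{equation}\label{eq:frame}
\sum_i\langle a_i,u\rangle^2=1,\qquad\sum_i|\langle a_i,u\rangle|\ge\sqrt N/K .
\end{equation}

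\emph{The construction.} Let $(v_1,\dots,v_\ell)$ be a uniformly random walk on the expander with vertex set $\Z_N=\{0,\dots,N-1\}$. There are $20^{\ell-1}N$ such walks. We put $i_j=v_j+s_j$, with fixed shifts $s_j\in\Z_N$ chosen one after another. By \eqref{eq:frame}, the average over $s_j$ of $\E\sum_{j'<j}\langle a_{i_j},a_{i_{j'}}\rangle^2$ is at most $(j-1)/N$. Trying all values of each $s_j$, we therefore obtain
\begin{equation}\label{eq:gram}
\E\sum_{j\ne j'}\langle a_{i_j},a_{i_{j'}}\rangle^2\le\frac{\ell^2}{N}\le\frac1{20}.
\end{equation}
For each walk, let $J=\{v_1,\dots,v_1+k\}$, read modulo $D$ as a set of $k+1$ coordinates. Let $w$ run through a $\xi$-dense subset of $\SSS(\R^J)$, and let $\alpha$ run through a $\xi$-dense subset of $B(0,1/2)\subseteq\R^\ell$, both of bounded size. Whenever $y=\sum_j\alpha_ja_{i_j}$ has length at most $3/4$, we output the point $y+\lambda w$, where $\lambda\in(0,2)$ is chosen to make it a unit vector. This gives at most $C(k,K,\eps)D$ points.

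\emph{A ball to be hit.} Let $S$ be a test set of measure at least $\eps$, represented as in \eqref{eq:rep}. Under $\pi$, the vector $\sqrt D\,Ax$ has mean square length $k$ and density at most $C$. So, with $R_0=\sqrt{2k/\eps}$, the convex set $\sqrt D\,W\cap B(0,R_0)$ has volume at least $c\eps$. Its inradius is at least its volume divided by its surface area. Hence it contains a ball $B(z_0,r)$, where $r>0$ depends only on $k$ and $\eps$.

\emph{A good walk.} Put $b_i=\sqrt D\,Aa_i$ and $\gamma=K^{-3/2}$. For a uniform index $i$ and $\theta\in\SSS^{k-1}$, \eqref{eq:frame} gives
\[
\E|b_i|^2\le k,\qquad\E\langle b_i,\theta\rangle^2\le1,\qquad\E|\langle b_i,\theta\rangle|\ge\gamma .
\]
Fix a finite $\gamma/(4\sqrt{10k})$-dense set $\Theta\subseteq\SSS^{k-1}$, and require $\ell\ge\gamma^{-2}\max\{120\,\#\Theta,\,64R_0^2\}$. Each of the following events fails with probability at most $1/10$:
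\begin{itemize}
\item[(i)] $\sum_{j\ne j'}\langle a_{i_j},a_{i_{j'}}\rangle^2\le1$;
\item[(ii)] $\frac1\ell\sum_j|b_{i_j}|^2\le10k$;
\item[(iii)] $D\sum_{j\in J}|Ae_j|^2\le20k(k+1)$;
\item[(iv)] $\frac1\ell\sum_j|\langle b_{i_j},\theta\rangle|\ge\gamma/2$ for all $\theta\in\Theta$.
\end{itemize}
For (i)--(iii) this is Markov's inequality. We use \eqref{eq:gram}, the uniformity of each $i_j$, and the fact that $v_1$ takes each residue modulo $D$ with probability at most $2/D$. For (iv), each average has variance at most $3/\ell$ by \eqref{eq:cov}, and we apply Chebyshev's inequality and a union bound. Fix a walk for which all four events occur.

By (ii) and (iv), $\frac1\ell\sum_j|\langle b_{i_j},\theta\rangle|\ge\gamma/4$ for every $\theta\in\SSS^{k-1}$. Hence $\sum_j\langle b_{i_j},\theta\rangle^2\ge\ell\gamma^2/16\ge4R_0^2$. It follows that $z_0=\sum_j\alpha^*_jb_{i_j}$ for some $\alpha^*$ with $|\alpha^*|\le1/2$. Choose $\alpha$ within distance $\xi$ of $\alpha^*$. By (i), the Gram matrix of the vectors $a_{i_j}$ has norm at most $2$, so $|y|\le1/\sqrt2<3/4$. Since $\#J=k+1$, the sphere $\SSS(\R^J)$ contains a point of $\ker A$, and we choose $w$ within distance $\xi$ of it. By (ii) and (iii), the output point $x=y+\lambda w$ satisfies
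\[
|\sqrt D\,Ax-z_0|\le\xi\sqrt{10k\ell}+2\xi\sqrt{20k(k+1)}<r
\]
if $\xi$ is small enough. Thus $x\in S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Assume (a). Given $D$, run the algorithm with $d=2D$ and apply Proposition~\ref{prop:tosubspace}. By \eqref{eq:l1}, computing $T$ and an eigendecomposition of $T^{T}T$ to a sufficiently small inverse-polynomial error gives a rational $D$-dimensional subspace whose distortion is at most twice the stated bound. Since $n=\mathcal O(D)$, this proves (b). Conversely, (b) and Proposition~\ref{prop:topoints} with $D=d+1$ give (a), for every fixed $k\ge2$ and every fixed $\eps>0$.
\end{proof}

\end{document}
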